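# Solving Linear Programs Exactly with the Online Implicit Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm can solve an offline linear program (LP) approximately by reading $K$ copies of every column while storing only a dual vector. Gao, Ge, Sun and Ye proved that the error decays as $K^{-1/2}$ for both the explicit and the implicit update. We show that the implicit update converges to an exact solution. If the copies are read in one fixed cyclic order and the last copy is returned, then with the same stepsize the error is $e^{-\Omega(K)}$ on every feasible instance. This needs neither nondegeneracy nor variance reduction, and it holds although the dual iterates keep oscillating. For nondegenerate LPs the final rate is independent of the number of columns. We also obtain error $O(1/K)$ for both updates when the order changes between passes, and show that $K^{-1/2}$ is tight when all copies are shuffled together.

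## 1 Introduction

First-order methods are the usual choice for LPs that are too large to factorize, and the cheapest of them come from online learning. Such a method keeps one price per constraint. It reads a column, decides the value of the corresponding variable, and corrects the prices.

Gao, Ge, Sun and Ye [7] turned this scheme into an offline solver by *variable duplication*. They copy each column $K$ times, shuffle the copies, and average the $K$ values that each variable receives. They prove the same $K^{-1/2}$ rate for an explicit (subgradient) update and an implicit (proximal) update.

At a fixed stepsize $\gamma$, their gap bound has a term proportional to $\gamma$ that duplication does not remove. One expects such a term, because the prices never settle. Yet they also report that the implicit update does better in experiments, and they give a two-variable LP on which it finds the optimum. This suggests a question:

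*Can the implicit update solve every LP exactly?*

We show that it can. Under a fixed order the prices converge to a cycle, and the primal decisions made along that cycle are exactly optimal once $\gamma$ is below an explicit threshold. The final rate of convergence does not depend on $\gamma$. As a result, the untuned stepsize $1/\sqrt{Kmn}$ used in [7] already gives exponential accuracy in $K$.

**First-order Methods for Linear Programming.** Linear convergence is known for restarted primal-dual hybrid gradient (PDHG) [1, 19] and for variance-reduced primal-dual methods [14]. These store a primal vector and use full matrix-vector products. Exact regularization [15] and restarted subgradient descent [20] can work in the dual space, but their linear rates rely on full (sub)gradients. For incremental proximal methods with a constant stepsize, the standard guarantee is an $O(\gamma)$ error in the minimized objective [5]. We know of no earlier result giving linear convergence to a primal optimum for a constant-stepsize method whose only state between columns is the price vector.

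**Simple and Fast Online LP.** Dual subgradient methods have regret $O(\sqrt T)$ over $T$ arrivals [13], and this order is also known for periodic input [3]. For finitely many column types, Gao et al. [8] obtain regret $O(\log T)$ when the dual solution is unique. Li and Zhang [12] obtain constant regret without that assumption, by storing a primal vector. The work closest to our Theorem 3 is by Supittayapornpong, Huang and Neely [18]. They prove an $O(1/\varepsilon)$ iteration bound for tail averages of the full dual subgradient method, assuming a unique multiplier. Their simulations suggest that uniqueness is unnecessary.

**Contributions.**

- In a fixed order, the implicit update converges linearly to the primal optimal set of every feasible LP (Theorem 1). The constants are explicit, and the stepsize threshold is tight up to a factor of 12 in the worst case.
- For nondegenerate LPs, the final rate depends only on $m$ and the optimal basis (Theorem 2).
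- If each pass has its own order, both updates have average error $O(1/K)$ at a small constant stepsize, with no uniqueness assumption (Theorem 3).
- After finitely many passes, the fractional entries of the last copy form a working set that solves the LP (Theorem 4).
- The full shuffle, the explicit update and a changing order can each prevent exponential convergence (Proposition 1). In particular, the two updates are provably different.

*Table 1. Error on a fixed LP after $nK$ column reads. Regret bounds are divided by $K$. The results [8, 12] concern random arrivals, a harder model in which the order cannot be chosen.*

| Work | Access | Output | State | Unique dual needed | Error |
|---|---|---|---|---|---|
| [7] | full shuffle | average | dual | no | $K^{-1/2}$ |
| [8] | random arrivals | average | dual | yes | $K^{-1}\log K$ |
| [18] | full subgradient | tail average | dual | yes | $K^{-1}$ |
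| [12] | random arrivals | average | primal | no | $K^{-1}$ |
| Theorem 3 | any order per pass | average | dual | no | $K^{-1}$ |
| Theorem 1 | fixed order, implicit | last copy | dual | no | $e^{-\Omega(K)}$ |

**Other Related Work.** The fact that approximate complementary slackness can force exact optimality underlies the auction algorithm [4] and exact regularization [15]. We use the same principle. Limit cycles of periodic projections are classical [9, 2]. For a fixed $\gamma$, linear convergence of our prices to a cycle could also be derived from Robinson's error bound [17]. That argument alone gives neither optimality of the decisions nor a rate uniform in $\gamma$. Our lower bound for shuffling uses the random-walk effect familiar from degenerate revenue management [6].

**Outline of the Paper.** Section 2 gives the setup and Section 3 the convergence results. Section 4 applies them to sifting, and Section 5 shows their limits. The proofs of the convergence results are in the appendix.

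## 2 Problem Setup and Assumptions

**Notations.** The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean, and $[\cdot]_+$ is the entrywise positive part.

### 2.1 Linear Programming and Duality

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$. We consider
$$\max\ \langle c,x\rangle\quad\text{subject to}\quad Ax\le b,\quad 0\le x\le 1. \tag{P}$$
With slacks, the constraints become $Mz=b$, where $M=[A\ \ I]$ and $z=(x,s)\in\mathcal Z=[0,1]^n\times\mathbb R^m_+$. We put $a_{n+i}=e_i$ and $c_{n+i}=0$, and write $u_\ell\in\{1,\infty\}$ for the upper bound of $z_\ell$.

We will need to perturb the cost. For $q\in\mathbb R^{n+m}$, define
$$\|q\|_\star=\max_\ell\frac{|q_\ell|}{\|a_\ell\|},\qquad F_q(y)=\langle b,y\rangle+\sup_{z\in\mathcal Z}\langle q-M^\top y,z\rangle,\qquad Y(q)=\arg\min F_q .$$
The dual optimal set of (P) is $Y^*=Y(c)$. A pair $(z,y)$ with $z\in\mathcal Z$ is *$q$-complementary* if, for all $\ell$,
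$$z_\ell>0\ \Rightarrow\ \langle a_\ell,y\rangle\le q_\ell,\qquad\quad z_\ell<u_\ell\ \Rightarrow\ \langle a_\ell,y\rangle\ge q_\ell. \tag{1}$$

We use three standard facts.

- The subgradients of $F_q$ at $y$ are the vectors $b-Mz$ with $(z,y)$ $q$-complementary.
- A feasible $z$ is optimal for the cost $q$ if and only if (1) has a solution $y$. In that case the solution set is $Y(q)$.
- If (1) holds for $z$, it holds for every point of $\Phi(z)$, the smallest face of $\mathcal Z$ containing $z$.

### 2.2 Simple and Fast Online Algorithms

Let $d=b/n$. A step at column $j$ takes $y\ge0$ to $y^+=[y+\gamma(a_jx_j-d)]_+$. We write it as
$$y^+=y+\gamma(a_jx_j+w_j-d),\qquad 0\le w_j\perp y^+\ge0,\qquad x_j\in\arg\max_{0\le t\le1}\,(c_j-\langle a_j,\tilde y\rangle)\,t. \tag{2}$$
The *explicit update* uses $\tilde y=y$ and sets $x_j=0$ in case of a tie. The *implicit update* uses $\tilde y=y^+$. In that case (2) is the optimality system of
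$$y^+=\arg\min_{y'\ge0}\Big\{\langle d,y'\rangle+[c_j-\langle a_j,y'\rangle]_++\tfrac1{2\gamma}\|y'-y\|^2\Big\}.$$
The multiplier $x_j$ is found by solving a monotone piecewise-linear equation in one variable. If it is not unique, any choice is allowed. These are the two updates of [7].

> **Algorithm 1** (Duplication by passes). Input: $y^0\ge0$, $\gamma$, $K$.
>
> For $k=1,\dots,K$: starting from $y^{k-1}$, apply (2) once to every column. Call the final price $y^k$ and the decisions $x^k$.

Each $x^k_j$ can be written out as soon as it is computed, so the working memory is $O(m)$. For the analysis, we let $s^k=\sum_jw_j$ be the slack of pass $k$ and put $z^k=(x^k,s^k)$.

### 2.3 Assumptions

We assume only that **(P) is feasible** and that $A$ has no zero column. Strict feasibility is not needed, so an equality may be written as two inequalities. The feasible set is compact, and hence every $Y(q)$ is nonempty.

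Put $G=\|d\|+\max_{j\le n}\|a_j\|$ and $R=\operatorname{dist}(y^0,Y^*)$. Our bounds involve three condition numbers.

- **The constant $H$.** For a basis $B$ of $M$, let $\beta_B$ be the least number such that $\sum_{\ell\in B}\|a_\ell\||\xi_\ell|\le\beta_B\|\sum_{\ell\in B}\xi_\ell a_\ell\|$ for all $\xi$. Let $H=\max_B\beta_B\ge1$.
- **The constant $\mu$.** Consider the halfspaces $\{\langle a_\ell,y\rangle\le c_\ell\}$ and $\{\langle a_\ell,y\rangle\ge c_\ell\}$ for $\ell\le n+m$. Let $\mu$ be the least radius of a closed ball that meets every member of some subfamily with empty intersection. If there is no such subfamily, $\mu=\infty$.
- **The constant $\sigma$.** Let $\sigma$ be the minimum of $G$ and all positive values of $\operatorname{dist}(b,M\Phi(z))$, where $z$ is $c$-complementary with some $y$.

Both $\mu$ and $\sigma$ are minima of finitely many positive numbers. We define
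$$\gamma_0=\frac{\mu}{nG}.$$

### 2.4 Performance Measure

With $X^*$ the optimal set of (P), let
$$\operatorname{err}(x)=\min_{x^*\in X^*}\sum_{j\le n}\|a_j\|\,|x_j-x_j^*| .$$
This controls both measures used in [7]. The violation $v(x)=\|[Ax-b]_+\|$ is at most $\operatorname{err}(x)$. The gap $\rho(x)=\langle c,x^*-x\rangle$ is at most $\|c\|_\star\operatorname{err}(x)$ in absolute value.

## 3 Exact Online Algorithms for Offline LPs

Our starting point is that a whole pass is one exact subgradient step for an LP with slightly different costs. Number the columns in the order they are read. Let $y_0,\dots,y_n$ be the prices during the pass, and let $\tilde y_j$ be the price that decides $x_j$.

**Lemma 1.** *For either update, let $z$ be the output of a pass, and define its cost $q$ by*
$$q_j=c_j-\langle a_j,\tilde y_j-y_0\rangle\quad(j\le n),\qquad q_{n+i}=\max_{1\le j\le n}(y_0-y_j)_i\quad(i\le m). \tag{3}$$
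*Then $(z,y_0)$ is $q$-complementary and $y_n=y_0-\gamma(b-Mz)$. Moreover, $\|y_j-y_0\|\le\gamma nG$ for all $j$, and $\|q-c\|_\star\le\gamma nG$.*

### 3.1 Online Implicit Update in a Fixed Order

In Sections 3.1 and 3.2, every pass uses the implicit update and the same order, which is arbitrary. A *cycle* is a pass with $y_n=y_0$.

**Lemma 2.** *For every $\gamma>0$ a cycle exists. If $\bar q$ is its cost, then every point of $Y(\bar q)$ starts a cycle with the same multipliers $x_j,w_j$ and the same cost.*

By Lemma 1, the output of a cycle is feasible for (P) and optimal for $\bar q$. When $\gamma<\gamma_0$, the cost $\bar q$ is close enough to $c$ that this output is also optimal for (P). The remaining task is to show how fast the algorithm approaches a cycle.

**Lemma 3.** *Let $\gamma<\gamma_0$ and $D_k=\operatorname{dist}(y^k,Y(\bar q))$. Then*
$$D_{k+1}\le D_k-\min\Big\{\frac{\gamma\sigma}{6nH},\ \frac{D_k}{2nH^2}\Big\}.$$

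**Theorem 1.** *Let $0<\gamma<\gamma_0$, and put*
$$K_0=2+\frac{6nH}{\sigma}\Big(\frac R\gamma+nGH\Big),\qquad K_1=K_0+2nH^2\ln H .$$
*For every $k\ge K_1$, we have $\|Mz^k-b\|<\sigma$ and*
$$\operatorname{err}(x^k)\le\sigma H^2\exp\Big(-\frac{k-K_0}{2nH^2}\Big).$$

The stepsize affects only the length of the initial phase. For $\gamma=1/\sqrt{Kmn}$, the condition $\gamma<\gamma_0$ reads $K>nG^2/(m\mu^2)$, and $K_1=O(\sqrt K)$. Thus $K_1\le K/2$ for large $K$, which gives the following.

**Corollary 1.** *Fix any feasible LP and take $\gamma=1/\sqrt{Kmn}$. For all sufficiently large $K$,*
$$\operatorname{err}(x^K)\le\sigma H^2e^{-K/(4nH^2)}.$$

**Remark 1.** The bounds of [7] are uniform over their class of instances. Ours depend on condition numbers, and $\mu$ and $\sigma$ can be very small. The next corollary and Theorem 2 give two settings in which the constants are easier to control.

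**Corollary 2.** *Suppose $A$ is totally unimodular, $b$ and $c$ are integral, and $\|b\|_\infty\le n$. Let $0<\varepsilon\le1$. Starting from $y^0=0$ and halving $\gamma$ on a predetermined schedule, the algorithm reaches $\operatorname{err}(x^K)\le\varepsilon$ with $K=\operatorname{poly}(m,n)\log\frac{2+\|c\|_\infty}{\varepsilon}$.*

### 3.2 Improvement for Nondegenerate LPs

Suppose there are an optimal pair $(z^*,y^*)$ and a basis $B$ for which
$$\theta=\min\Big\{\frac G2,\ \min_{\ell\in B}\|a_\ell\|\min(z^*_\ell,\,u_\ell-z_\ell^*)\Big\},\qquad \delta=\min_{\ell\notin B}\frac{|c_\ell-\langle a_\ell,y^*\rangle|}{\|a_\ell\|}$$
are both positive. This is the usual nondegeneracy condition. Write $\beta=\beta_B$.

**Theorem 2.** *Let $0<\gamma<\delta/(4\beta nG)$ and $K_0'=2+\frac{2\beta}\theta\big(\frac R\gamma+\beta nG\big)$. For every $k\ge K_0'$,*
$$\operatorname{err}(x^k)\le24\,m\beta^2\theta\,\exp\Big(-\frac{k-K_0'}{24\,m\beta^2}\Big).$$

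**Remark 2.** Suppose the columns have unit length. Each further digit of accuracy then costs $O(m^2\|M_B^{-1}\|^2)$ passes, whatever the value of $n$. The second-stage bound of Xiong [19] for restarted PDHG on standard-form LPs is $O(\|M\|\|M_B^{-1}\|)$ iterations per digit, and $\|M\|\ge\sqrt{n/m}$. Our bound for the final stage is therefore smaller when the LP is wide enough. Our initial phase may be longer.

### 3.3 Both Updates in Arbitrary Orders

If the order changes, or the update is explicit, the last copy need not converge. The bias proportional to $\gamma$ nevertheless disappears from the average.

**Theorem 3.** *For every feasible LP and every $y^0\ge0$, there are $\gamma_1,C>0$ with the following property. For either update, any orders in the passes, any $0<\gamma<\gamma_1$ and any $K$,*
$$\operatorname{err}\Big(\frac1K\sum_{k=1}^Kx^k\Big)\le\frac{C}{\gamma K}.$$

**Remark 3.** If $Y^*$ is a single point, then near that point every variable with a nonzero reduced cost is decided correctly. If $Y^*$ is larger, wrong decisions can occur arbitrarily close to its relative boundary. We show that each such decision moves the price toward a fixed relative interior point, which bounds their total size.

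## 4 Application: Sifting for Linear Programs

In [7], the online solution is used to guess a working set for sifting. With the last copy, the guess is provably correct.

**Theorem 4.** *In the setting of Theorem 1, suppose $\|y^k-y^{k-1}\|<\gamma\sigma$, which holds for all $k\ge K_1$. Let $\mathcal W=\{j:0<x_j^k<1\}$, and fix $x_j=x_j^k$ outside $\mathcal W$. The remaining LP is feasible, and each of its optimal solutions is optimal for (P).*

*If no $y\ge0$ satisfies $c_j=\langle a_j,y\rangle$ for more than $m$ columns of $A$, as assumed in [7], then $|\mathcal W|\le m$.*

## 5 Examples and Lower Bounds

All examples have one constraint and the bounds $0\le x\le1$.

**Proposition 1.**

1. *(Full shuffle.) Consider $\max x_1+2x_2$ subject to $x_1+x_2\le1$. Shuffle all $2K$ copies uniformly and start from $y^0=0$. For either update and every $\gamma>0$, the average $\hat x$ satisfies $\mathbb E[\rho(\hat x)+2v(\hat x)]\ge1/(6\sqrt K)$.*
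2. *(Explicit update.) For $\max x_1$ subject to $x_1\le\frac12$, every copy has error $\frac12$. For odd $K$, the average has error at least $1/(2K)$.*
3. *(Changing order.) Consider $\max 2x_1+x_2$ subject to $x_1+x_2\le\frac32$, with the implicit update. If two consecutive passes use the orders $(1,2)$ and $(2,1)$, one of them has error at least $\frac14$.*
4. *(Threshold.) For every even $n$, there is an LP on which the implicit update in a fixed order does not converge to $X^*$ for any $\gamma>12\gamma_0$.*

*Proof.* (1) Here $d=\frac12$, and the projection in (2) is never active. For the implicit update, $y^+=0$ would force $x_j=1$ and hence $y^+>0$. For the explicit update, $y$ remains a multiple of $\gamma/2$ and decreases only from values at least 1.

Let $S_t$ be the number of copies of column 1 minus the number of copies of column 2 among the first $t$ read. The price after $t$ steps is nonnegative and at most $\gamma(K\hat x_1-S_t/2)$. Hence $K\hat x_1\ge\frac12\max_tS_t$. The reflection principle and the bound $\binom{2K}K\le4^K/\sqrt{\pi K}$ give
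$$\mathbb E\max_tS_t=\sum_{\lambda\ge1}\binom{2K}{K+\lambda}\Big/\binom{2K}{K}\ge\frac{\sqrt{\pi K}-1}2\ge\frac{\sqrt K}{3}.$$
Finally, $\rho(\hat x)+2v(\hat x)\ge(2-\hat x_1-2\hat x_2)+2(\hat x_1+\hat x_2-1)=\hat x_1$.

(2) Every explicit decision is 0 or 1.

(3) The optimum is $(1,\frac12)$, and column 2 is read twice in a row. An integral decision for it has error $\frac12$. If both decisions are fractional, both steps end at $y=1$, so the second decision is $x_2=d=\frac34$.

(4) Take $a_j=1$ and $b=n/2$. Give the first $n/2$ columns cost 1 and the others cost $1+\eta$, where $0<\eta\le1$. Then $G=\frac32$, $\mu=\eta/2$ and $12\gamma_0=4\eta/n$.

Suppose $x^k$ converges to the unique optimum. Eventually $x^k_{n/2}<1$ and $x_n^k>0$, so within the pass $y_{n/2}\ge1$ and $y_n\le1+\eta$. But $y_n-y_{n/2}\ge\gamma\sum_{j>n/2}(x_j^k-\frac12)$, which tends to $\gamma n/4$. Hence $\gamma\le4\eta/n$. ∎

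## 6 Conclusions

The factor $\sqrt K$ of variable duplication is tight for shuffled copies. Reading the copies pass by pass improves it to $K$ on every fixed LP. With the implicit update and a fixed order, the last copy converges exponentially. These results are theoretical, and we have not tested how soon the exponential phase begins in practice. Two questions remain open: how much a well-chosen order can raise the threshold, and whether $H^2$ can be reduced to $H$ with the same memory.

# Appendix

**Structure of the Appendix.** Section A.1 collects facts about perturbed LPs. Sections A.2–A.4 prove the results of Section 3, and Section A.5 proves Theorem 4.

## A Theoretical Aspects of Exact Online LP

### A.1 Auxiliary Results

The first lemma is a form of the classical bounds in [11, 16]. We include the proof to identify the constant.

**Lemma 4.** *The Hausdorff distance between $Y(q)$ and $Y(q')$ is at most $H\|q-q'\|_\star$.*

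*Proof.* Let $P\neq\emptyset$ be a finite intersection of halfspaces with normals among the $\pm a_\ell$. Suppose $y$ is within distance $r$ of each halfspace, and let $y'$ be its projection onto $P$. By Carathéodory's theorem, $y-y'=\sum_t\lambda_t\nu_t$, where $\lambda_t\ge0$ and the $\nu_t$ are linearly independent unit outer normals of halfspaces tight at $y'$. The definition of $H$ gives $\sum_t\lambda_t\le H\|y-y'\|$. Therefore
$$\|y-y'\|^2=\sum_t\lambda_t\langle\nu_t,y-y'\rangle\le Hr\|y-y'\|,$$
so $\operatorname{dist}(y,P)\le Hr$.

Now divide the segment $[q,q']$ into finitely many closed pieces, on each of which one vertex $z$ of the feasible polytope is optimal. On such a piece, $Y(\cdot)$ is the solution set of (1) for that fixed $z$. The bound above applies between the endpoints of the piece, in both directions. Summing over the pieces proves the lemma. ∎

**Lemma 5.** *Let $\|q-c\|_\star<\mu$.*

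1. *If $(z,y)$ is $q$-complementary, then $z$ is $c$-complementary with some $y'$.*
2. *If in addition $\|Mz-b\|<\sigma$, then $y\in Y(q)$, the face $\Phi(z)$ contains an optimal solution of (P), and $\operatorname{err}(x)\le H\|Mz-b\|$.*
3. *For all $y$, $F_q(y)-\min F_q\ge\sigma\operatorname{dist}(y,Y(q))$.*

*Proof.* (1) Consider the halfspaces that (1) prescribes for $z$ and the cost $c$. They all meet the ball of radius $\|q-c\|_\star<\mu$ around $y$, so they have a common point.

(2) By part 1 and the definition of $\sigma$, some $z'\in\Phi(z)$ satisfies $Mz'=b$. This point is $q$-complementary with $y$, so $y\in Y(q)$. Every feasible point of $\Phi(z)$ is $c$-complementary with $y'$, and is therefore optimal for (P).

Let $Q$ be the set of vectors $\xi$ with $M\xi=b-Mz$ whose entries are zero or have the same sign as the corresponding entries of $z'-z$. This is a pointed polyhedron containing $z'-z$. Write $z'-z=\xi+\xi'$, where $\xi$ is a convex combination of vertices of $Q$ and $\xi'$ is a recession direction. Then $z+\xi$ lies entrywise between $z$ and $z'$, so it is a feasible point of $\Phi(z)$. Each vertex of $Q$ is supported on linearly independent columns. Hence $\sum_\ell\|a_\ell\||\xi_\ell|\le H\|Mz-b\|$.

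(3) Fix $0<\sigma'<\sigma$, and let $y''$ minimize $F_q(\cdot)+\sigma'\|\cdot-y\|$. Then $F_q$ has a subgradient of norm at most $\sigma'$ at $y''$, so $y''\in Y(q)$ by part 2. Thus $\min F_q+\sigma'\|y''-y\|\le F_q(y)$. Let $\sigma'\uparrow\sigma$. ∎

**Lemma 6.** *Let $\|q-c\|_\star<\mu$ and $g\in\partial F_q(y)$. Let $\bar y$ be the projection of $y$ onto $Y(q')$, and put $D=\|y-\bar y\|$. If $\Delta\ge\max\{\|q-q'\|_\star,\ \gamma\|g\|,\ \gamma\sigma\}$, then*
$$\|y-\gamma g-\bar y\|^2\le D^2-2\gamma\sigma D+5H\Delta^2 .$$

*Proof.* By Lemma 4, some $y'\in Y(q)$ is within $H\Delta$ of $\bar y$, and $\operatorname{dist}(y,Y(q))\ge D-H\Delta$. Convexity and Lemma 5(3) give $\langle g,y-y'\rangle\ge\sigma(D-H\Delta)$. Consequently,
$$\gamma\langle g,y-\bar y\rangle\ge\gamma\sigma(D-H\Delta)-\gamma\|g\|H\Delta\ge\gamma\sigma D-2H\Delta^2 .$$
Expand the square and use $\gamma^2\|g\|^2\le H\Delta^2$. ∎

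**Clue of proof.** We compare a pass with the nearest cycle. If their steps differ substantially, the distance between them drops. If their steps almost agree, then their costs almost agree, and Lemma 4 shows that the distance is already small.

### A.2 Proof of Results in Section 3.1

#### A.2.1 Proof of Lemma 1

Summing (2) gives $y_n=y_0+\gamma(Mz-b)$. Each step has length at most $\gamma G$, which gives both norm bounds.

For $j\le n$, we have $q_j-\langle a_j,y_0\rangle=c_j-\langle a_j,\tilde y_j\rangle$, so (1) follows from (2). For a slack, we have $(y_0)_i-q_{n+i}=\min_{j\ge1}(y_j)_i\ge0$. If $s_i>0$, then some $(w_j)_i$ is positive and this minimum is zero. ∎

#### A.2.2 Proof of Lemma 2

The set
$$\mathcal C=\Big\{\zeta=(x,w_1,\dots,w_n):\ 0\le x\le1,\ w_j\ge0,\ Ax+\sum_jw_j=b\Big\}$$
is nonempty, compact and convex. For $\zeta\in\mathcal C$, put $p_j=\gamma\sum_{t\le j}(a_tx_t+w_t-d)$, so that $p_n=0$. Let $\Psi(\zeta)$ be the vector with entry $c_j-\langle a_j,p_j\rangle$ in the position of $x_j$ and entries $-p_j$ in the positions of $w_j$.

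The Hartman–Stampacchia theorem [10] states that, for a continuous $\Psi$ on such a set, some $\bar\zeta\in\mathcal C$ maximizes $\langle\Psi(\bar\zeta),\cdot\rangle$ over $\mathcal C$. Let $\bar y_0$ be an optimal multiplier of the equality constraint in this LP, and put $\bar y_j=\bar y_0+\bar p_j$. Then $\bar x_j$ maximizes $(c_j-\langle a_j,\bar y_j\rangle)t$ over $[0,1]$, and $\bar w_j$ maximizes $-\langle\bar y_j,w\rangle$ over $w\ge0$. These are the conditions (2) of the implicit update, and $\bar y_n=\bar y_0$. So a cycle exists.

Now take any cycle, with output $\bar z$, cost $\bar q$ and offsets $\bar p_j=\bar y_j-\bar y_0$. By Lemma 1, $\bar z$ is feasible and optimal for $\bar q$. Hence every $y\in Y(\bar q)$ is $\bar q$-complementary with $\bar z$. We check that the prices $y+\bar p_j$ satisfy (2) with the multipliers of the cycle.

- The condition on $\bar x_j$ is exactly (1).
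- We have $y_i\ge\bar q_{n+i}=\max_j(-\bar p_j)_i$, so $y+\bar p_j\ge0$.
- Suppose $(\bar w_j)_i>0$. Then $\bar s_i>0$, so $y_i=\bar q_{n+i}=(\bar y_0)_i$. Hence $(y+\bar p_j)_i=(\bar y_j)_i=0$.

The cost (3) depends only on the offsets, so it is unchanged. ∎

#### A.2.3 Proof of Lemma 3

Consider a pass from $y_0=y^k$ with output $z$ and cost $q$. Compare it with the cycle that starts at the projection $\bar y_0$ of $y_0$ onto $Y(\bar q)$. Put
$$h_j=y_j-\bar y_j,\qquad D=\|h_0\|,\qquad E=\|h_0\|^2-\|h_n\|^2,\qquad\Delta=\max_j\|h_j-h_0\|.$$
By (2), $h_j-h_{j-1}=\gamma\big(a_j(x_j-\bar x_j)+w_j-\bar w_j\big)$. Using $w_j\perp y_j$ and $\bar w_j\perp\bar y_j$, we obtain
$$\|h_{j-1}\|^2-\|h_j\|^2=\|h_j-h_{j-1}\|^2+2\gamma\Big[(\bar x_j-x_j)\langle a_j,h_j\rangle+\langle\bar w_j,y_j\rangle+\langle w_j,\bar y_j\rangle\Big]. \tag{4}$$
All three terms in brackets are nonnegative. For the first, $\bar x_j>x_j$ implies $\langle a_j,\bar y_j\rangle\le c_j\le\langle a_j,y_j\rangle$, and the other case is symmetric. This is the step that needs the implicit update.

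Summing (4) and applying Cauchy–Schwarz gives the first inequality below. The second follows from (3), and the third from Lemma 1:
$$\Delta^2\le nE,\qquad\|q-\bar q\|_\star\le\Delta,\qquad\gamma\|Mz-b\|=\|h_n-h_0\|\le\min\{\Delta,2D\}. \tag{5}$$
Relations (4) and (5) hold for every $\gamma>0$. We now use $\gamma<\gamma_0$, which gives $\|q-c\|_\star<\mu$.

*Case 1: $\Delta<\gamma\sigma$.* By (5) and Lemma 5(2), $y_0\in Y(q)$. Lemma 4 then gives $D\le H\Delta$, so $E\ge D^2/(nH^2)$.

*Case 2: $\Delta\ge\gamma\sigma$.* Lemma 6 with $g=b-Mz$ and $q'=\bar q$ gives
$$E\ge2\gamma\sigma D-5H\Delta^2\ge2\gamma\sigma D-5nHE .$$
Hence $E\ge\gamma\sigma D/(3nH)$.

If $D=0$, then (4) gives $D_{k+1}=0$. Otherwise $D_{k+1}\le\sqrt{D^2-E}\le D-E/(2D)$, and the two cases prove the lemma. ∎

#### A.2.4 Proof of Theorem 1

Lemmas 1 and 4 give $D_0\le R+\gamma nGH$. By Lemma 3, $D_k$ falls by at least $\gamma\sigma/(6nH)$ per pass until $D_k\le\gamma\sigma H/3$. This takes at most $K_0-1$ passes. Afterwards $D_k$ contracts by the factor $1-1/(2nH^2)$ in every pass. For $k\ge K_0$, relation (5) therefore gives
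$$\|Mz^k-b\|\le\frac{2D_{k-1}}\gamma\le\frac23\,\sigma H\exp\Big(-\frac{k-K_0}{2nH^2}\Big).$$
For $k\ge K_1$ this is less than $\sigma$, and Lemma 5(2) gives the error bound. ∎

#### A.2.5 Proof of Corollary 2

Define $\tilde\sigma\le\sigma$ in the same way as $\sigma$, but over all faces of $\mathcal Z$. In the proof of Lemma 3, including its use of Lemmas 5 and 6, the condition $\gamma<\gamma_0$ served only to ensure that the faces encountered occur in the definition of $\sigma$. So Lemma 3 holds for every $\gamma>0$ with $\tilde\sigma$ in place of $\sigma$.

Total unimodularity gives the following bounds.

- We have $1\le G\le2\sqrt m$. Inverses of bases have entries in $\{0,\pm1\}$, so $H\le\bar H:=m^2$.
- For each face $\Phi$, the value $\min_{z\in\Phi}\|Mz-b\|_1$ is that of a totally unimodular LP with integer data. It is an integer, so $\tilde\sigma\ge\bar\sigma:=m^{-1/2}$.
- Take a minimal family of halfspaces with empty intersection. It consists of at most $m+1$ inequalities whose sum reads $0\le-t$ for an integer $t\ge1$. Hence $\mu\ge\bar\mu:=1/((m+1)\sqrt m)$.

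Suppose a stage with stepsize $\gamma$ starts within $3\gamma nG\bar H$ of $Y^*$. By Lemma 4, its initial distance to $Y(\bar q)$ is at most $4\gamma nG\bar H$. After $\lceil24n^2G\bar H^2/\bar\sigma\rceil$ passes, that distance is at most $\gamma\bar\sigma\bar H/3$. The price is then within $\frac43\gamma nG\bar H$ of $Y^*$, which is the starting condition for the stepsize $\gamma/2$.

Since $0\in Y(0)$, Lemma 4 gives $R\le\bar H\|c\|_\infty$. So we may begin with $\gamma=1+\|c\|_\infty$. Halve the stepsize after each stage until $\gamma nG<\bar\mu$. Then keep it fixed and apply Theorem 1, in which now $R/\gamma\le3nG\bar H$. ∎

### A.3 Proof of Results in Section 3.2

Expanding a vector $h$ in the basis $B$ and taking the inner product with $h$ gives
$$\|h\|\le\beta\max_{\ell\in B}\frac{|\langle a_\ell,h\rangle|}{\|a_\ell\|}. \tag{6}$$

*The cycle.* Put $\tau=\gamma nG$, so that $(1+\beta)\tau\le2\beta\tau<\delta/2$. Let $\bar y_0$ solve $\langle a_\ell,\bar y_0\rangle=\bar q_\ell$ for $\ell\in B$. By (6), $\|\bar y_0-y^*\|\le\beta\tau$. Replacing $(c,y^*)$ by $(\bar q,\bar y_0)$ changes each nonbasic reduced cost by less than $\delta\|a_\ell\|$, so its sign is preserved.

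Thus $(z^*,\bar y_0)$ is a nondegenerate optimal pair for $\bar q$, and hence the only optimal pair. It follows that the cycle has output $z^*$ and that $Y(\bar q)=\{\bar y_0\}$. Also, $\|\bar y_j-y^*\|<\delta/2$ for all $j$. We now use the notation of Section A.2.3.

*A bound on $D$.* We claim that for each $\ell\in B$ there is an index $j$ with
$$\frac{|\langle a_\ell,h_j\rangle|}{\|a_\ell\|}\le\frac{E}{2\gamma\theta}.$$

If $\ell\le n$, take $j=\ell$. We have $\langle a_j,\bar y_j\rangle=c_j$. If $\langle a_j,h_j\rangle\ne0$, then $x_j\in\{0,1\}$, so $\|a_j\||x_j-\bar x_j|\ge\theta$. The claim follows from the first bracketed term in (4).

If $\ell=n+i$, then $\sum_j(\bar w_j)_i\ge\theta$, and $(h_j)_i=(y_j)_i\ge0$ whenever $(\bar w_j)_i>0$. The claim follows by summing the second bracketed term over $j$.

By the claim and (6), $D\le\beta\big(E/(2\gamma\theta)+\Delta\big)$. Therefore
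$$E\ge\frac{\gamma\theta D}{\beta}\qquad\text{or}\qquad\Delta\ge\frac{D}{2\beta}. \tag{7}$$

*Case 1: $D>\delta/2$.* Then $D>2\beta\gamma nG$. In the second alternative of (7), relation (5) gives
$$E\ge\frac{D^2}{4n\beta^2}\ge\frac{\gamma GD}{2\beta}\ge\frac{\gamma\theta D}\beta .$$
So the first alternative holds in any event.

*Case 2: $D\le\delta/2$.* By (4), $\|h_j\|\le D$, so every $y_j$ is at distance less than $\delta$ from $y^*$. All nonbasic entries of $z$, including the slacks, then agree with $z^*$. This has two consequences. First, by (5),
$$\operatorname{err}(x)\le\beta\|Mz-b\|\le2\beta D/\gamma. \tag{8}$$

Second, $x_j=\bar x_j$ at all but at most $m$ steps. At a step with $x_j=\bar x_j$, both prices undergo the same translation and the same truncation. So each entry of $h_j$ lies between zero and the corresponding entry of $h_{j-1}$. Over a run of such steps from $j$ to $j'$, this gives
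$$\|h_{j'}-h_j\|^2\le\|h_j\|^2-\|h_{j'}\|^2 .$$
By (4), the same inequality holds for any single step. Every initial segment of the pass splits into at most $2m+1$ runs and single steps. Cauchy–Schwarz now gives $\Delta^2\le3mE$. The second alternative of (7) therefore implies $E\ge D^2/(12m\beta^2)$.

*Conclusion.* Recall that $D_{k+1}\le D-E/(2D)$. The two cases show that $D_k$ falls by at least $\gamma\theta/(2\beta)$ per pass until
$$D_k\le\min\{\delta/2,\ 12m\beta\gamma\theta\}.$$
Since $D_0\le R+\beta\tau$, this takes at most $K_0'-1$ passes. Afterwards $D_k$ contracts by the factor $1-1/(24m\beta^2)$ in every pass. Substituting in (8) proves Theorem 2. ∎

### A.4 Proof of Results in Section 3.3

Fix an optimal $z^*$ and a point $y^*$ in the relative interior of $Y^*$. Define
$$J=\{\ell:\langle a_\ell,y^*\rangle=c_\ell\},\qquad\delta=\min_{\ell\notin J}\frac{|c_\ell-\langle a_\ell,y^*\rangle|}{\|a_\ell\|},\qquad\gamma_1=\min\Big\{1,\ \gamma_0,\ \frac{\delta\sigma}{14Hn^2G^2}\Big\},$$
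where an empty minimum is $\infty$. Put $\tau=\gamma nG$ and $r=5H\tau^2/(\gamma\sigma)$. Since $\sigma\le G$ and $\gamma<\gamma_1$, we have $\tau\ge\gamma\sigma$ and $r+2\tau\le\delta/2$. Below, $O(\cdot)$ hides constants that depend only on the LP and $y^0$.

*Reaching $Y^*$.* Let $R_k=\operatorname{dist}(y^k,Y^*)$. Lemmas 1 and 6, with $q'=c$ and $\Delta=\tau$, give
$$R_{k+1}^2\le R_k^2-2\gamma\sigma R_k+\gamma\sigma r .$$
If $R_k\ge r$, then $R_{k+1}\le R_k-\gamma\sigma/2$. Otherwise $R_{k+1}\le r+\tau$, because a pass moves the price by at most $\tau$. So $R_k\le r+\tau$ for all $k\ge k_1=\lceil2R/(\gamma\sigma)\rceil$. During the first $k_1$ passes the price moves by at most $k_1\tau=O(1)$.

*Counting wrong decisions.* Put
$$\omega_k=\sum_{\ell\notin J}\|a_\ell\|\,|z^k_\ell-z^*_\ell| .$$
Let $\Pi$ be the orthogonal projection onto $\{a_\ell:\ell\in J\}^\perp$, and put $\pi_k=\Pi(y^k-y^*)$.

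By (1) for $z^*$, the set $Y^*$ lies on one side of each hyperplane $\langle a_\ell,y\rangle=c_\ell$. For $\ell\in J$, that hyperplane contains the relative interior point $y^*$, and so it contains all of $Y^*$. Therefore $\|y^k-y^*-\pi_k\|\le R_k$.

Let $k>k_1$ and $\ell\notin J$. Suppose $z^k_\ell>z_\ell^*$. Then $z^*_\ell<u_\ell$, so $\langle a_\ell,y^*\rangle\ge c_\ell+\delta\|a_\ell\|$. Also $z^k_\ell>0$, so Lemma 1 gives $\langle a_\ell,y^{k-1}\rangle\le c_\ell+\tau\|a_\ell\|$. Hence
$$\langle a_\ell,\pi_{k-1}\rangle\le-(\delta-r-2\tau)\|a_\ell\|\le-\tfrac\delta2\|a_\ell\| .$$
If instead $z_\ell^k<z_\ell^*$, the same argument gives $\langle a_\ell,\pi_{k-1}\rangle\ge\frac\delta2\|a_\ell\|$.

Since $Mz^*=b$, Lemma 1 gives
$$\pi_k-\pi_{k-1}=\gamma\,\Pi\sum_{\ell\notin J}a_\ell(z_\ell^k-z_\ell^*).$$
This vector has norm at most $\min\{\gamma\omega_k,\tau\}$. Consequently,
$$\|\pi_k\|^2\le\|\pi_{k-1}\|^2-\gamma\delta\omega_k+\gamma\tau\omega_k\le\|\pi_{k-1}\|^2-\tfrac12\gamma\delta\omega_k .$$
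(If $J$ contains every index, then $\omega_k=0$ and $\pi_k=0$.) It follows that $\sum_{k>k_1}\omega_k=O(1/\gamma)$ and that $\|y^k\|=O(1)$ for all $k$. Each $z^k$ is bounded, because $\|Mz^k-b\|\le nG$. So the first $k_1$ passes also contribute $O(1/\gamma)$ to $\sum_k\omega_k$.

*The average.* The average $\hat z\in\mathcal Z$ of $z^1,\dots,z^K$ satisfies
$$\|M\hat z-b\|=\frac{\|y^K-y^0\|}{\gamma K}=O\Big(\frac1{\gamma K}\Big),\qquad\sum_{\ell\notin J}\|a_\ell\||\hat z_\ell-z_\ell^*|=O\Big(\frac1{\gamma K}\Big).$$
The optimal set is $\{z\in\mathcal Z: Mz=b,\ z_\ell=z_\ell^*\text{ for }\ell\notin J\}$. By Hoffman's theorem [11], the distance to the solution set of a fixed feasible linear system is at most a constant times the residual. This proves Theorem 3. ∎

### A.5 Proof of Results in Section 4

By Lemma 1, the hypothesis of Theorem 4 says that $\|Mz^k-b\|<\sigma$. Theorem 1 guarantees this for $k\ge K_1$. By Lemma 5(2), the face $\Phi(z^k)$ contains an optimal solution of (P), and that solution agrees with $x^k$ outside $\mathcal W$. The working problem is thus a restriction of (P) with the same optimal value.

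By Lemma 5(1), $z^k$ is $c$-complementary with some $y'$. Condition (1) for the slacks gives $y'\ge0$. For $j\in\mathcal W$, it gives $\langle a_j,y'\rangle=c_j$. The additional assumption then yields $|\mathcal W|\le m$. ∎
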